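# Short Proofs for Case-Based Learning: Ranks and Vetoes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Griffiths and Bridge proved that a case-based learner which stores every example is consistent exactly when its similarity measure is predictive of the concept space. This report derives their theorem from a single set identity, in place of four separate arguments. Their longer proofs, which concern monomial targets, are then replaced by short deductions from one rule saying when a negative exemplar 'vetoes' a description. In particular, an explicit case-base of at most $N+1$ exemplars replaces their induction showing that every monomial is a possible hypothesis, and repairs a gap in that induction. All of these results are proved at full strength from the definitions. The veto rule also gives an exponential lower bound on sample complexity.

## 1 Introduction

Griffiths and Bridge [GB95a] study two learners which keep all their examples and classify by nearest neighbour. The first, $CB1(\sigma)$, uses a fixed similarity measure $\sigma$. The second, $CB2$, is told which bits are relevant to a monomial target.

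The one original result that they designate a theorem is Theorem 4.3, the criterion for consistency of $CB1(\sigma)$; see also [GB95b]. It is taken here as the main theorem. Its original proof is already short, so the gain there is modest: one argument does the work of four. Most of the labour in [GB95a] goes into its results on hypothesis spaces. The principal ones are reproved here too, with a much larger saving. All comparisons are with the proofs in [GB95a], which are the simplest known to me.

Several ingredients are borrowed. The preference ordering on labels and the use of two-example samples both occur in [GB95a]. The veto rule is the usual calculation of a bisector in Hamming space. It appears as a majority formula in [GB95a, Example 3.4], but is not the basis of the general proofs about $CB2$ there. Hajnal, Liu and Turán [HLT20, Thm 4] and Anthony [Ant26, Thm 5.1] represent threshold functions with a single negative exemplar, in a model which forbids ties between labels. Anthony uses the same calculation, and also gives a characterisation of when one negative exemplar suffices. The contribution here lies in the short deductions made from these ingredients.

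Section 2 fixes notation and §3 gives two ways of reading a case-base. Section 4 proves the main theorem and treats $CB1$, §5 treats $CB2$, and §6 reviews what has been saved. The main theorem needs only Proposition 3.1 and §4.1.

## 2 Definitions

Let $[N]=\{1,\dots,N\}$ with $N\ge1$. Let $D_N=\{0,1\}^N$ be the space of *descriptions* and $B_N$ the set of functions $D_N\to\{0,1\}$. For $p\in D_N$ and $X\subseteq[N]$, write $p^X$ for $p$ with the bits in $X$ flipped. For fixed $p$, every description is $p^X$ for exactly one $X$.

A *monomial* is a conjunction, possibly empty, of literals on distinct bits. The set of monomials is $M_N$, and $M_{N,k}$ consists of those with exactly $k$ literals. Let $K_t$ be the set of bits mentioned by $t\in M_N$. If $t(p)=1$, then

$$t(p^X)=1\iff X\cap K_t=\emptyset. \tag{1}$$

### 2.1 PAC Learning

A *training sample* for a target $c$ is a finite sequence of pairs $(d,c(d))$. A learner is *consistent* for $C\subseteq B_N$ if, on every training sample for every $c\in C$, its hypothesis agrees with that sample.

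Under a distribution $\mu$, the *error* of $h$ is $\mu\{d:h(d)\ne c(d)\}$. For $0<\epsilon,\delta<1$, the *sample complexity* is the least $m$ such that, for every $c\in C$ and every $\mu$, a sample of $m$ independent draws gives error $<\epsilon$ with probability $>1-\delta$. Upper bounds on $m$ are rounded up to integers.

## 3 Case-Based Representation by Ranks and Vetoes

A *case-base* $CB\subseteq c$ is a set of *exemplars* $(e,c(e))$. A *similarity measure* is any function $\sigma:D_N\times D_N\to[0,1]$. The pair represents the function given by

$$h_{\langle CB,\sigma\rangle}(d)=1\iff\exists(p,1)\in CB\ \ \forall(n,0)\in CB:\ \sigma(d,p)>\sigma(d,n). \tag{2}$$

The first reading of (2) absorbs its treatment of ties into an ordering.

**Definition 3.1 Rank.** *Given $c$ and $\sigma$, the rank of $e$ at $d$ is $r_d(e)=(\sigma(d,e),-c(e))$. Ranks are compared lexicographically.*

**Proposition 3.1 Rank Rule.** *If $e$ has highest rank at $d$ among the descriptions stored in $CB\subseteq c$, then $h_{\langle CB,\sigma\rangle}(d)=c(e)$.*

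**Proof:** If $e$ is positive, it witnesses (2), since a negative exemplar at least as similar to $d$ would outrank it. If $e$ is negative, there is no witness, since a witness would outrank it. □

The second reading applies to measures which count bits. For $K\subseteq[N]$, let $\sigma_K(d,e)$ be the fraction of bits of $K$ on which $d$ and $e$ agree, with $\sigma_\emptyset=1$. The unweighted feature count is $\sigma_H=\sigma_{[N]}$. The ideal measure for a monomial $t$, written $\sigma_{\overline w_t}$ in [GB95a], is $\sigma_t=\sigma_{K_t}$.

**Definition 3.2 Veto.** *A set $A$ vetoes a set $X$ if $X$ contains at least half of $A$, that is, $2|A\cap X|\ge|A|$.*

**Proposition 3.2 Veto Rule.** *Suppose that $CB$ has a positive exemplar, and that all its positive exemplars agree with $p$ on $K$. Then $h_{\langle CB,\sigma_K\rangle}(p^X)=0$ if and only if $B\cap K$ vetoes $X$ for some negative exemplar $p^B$.*

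**Proof:** Put $A=B\cap K$. Within $K$, the description $p^X$ differs from each positive exemplar in $|X\cap K|$ bits, and from $p^B$ in $|X\cap K|+|A|-2|A\cap X|$ bits. So $p^B$ is at least as similar to $p^X$ as the positive exemplars are exactly when $A$ vetoes $X$. □

## 4 Learning with a Fixed Similarity Measure

**Definition 4.1 The Learner $CB1(\sigma)$.** *$CB1(\sigma)$ outputs $h_{\langle CB,\sigma\rangle}$, where $CB$ is the set of pairs in its training sample.*

Any case-base can be listed as a sample, so the *hypothesis space* for a concept space $C$ is

$$H_C^{CB1(\sigma)}=\{h_{\langle CB,\sigma\rangle}: CB\subseteq c\text{ for some }c\in C\}.$$

### 4.1 Consistency of $CB1(\sigma)$

**Definition 4.2 Predictivity** [GB95a, Defn 4.4]. *A measure $\sigma$ is predictive of $C$ if, for all $c\in C$ and $d,e\in D_N$:*

1. *$c(d)=1$ and $\sigma(d,e)\ge\sigma(d,d)$ imply $c(e)=1$;*
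2. *$c(d)=0$ and $\sigma(d,e)>\sigma(d,d)$ imply $c(e)=0$.*

The inequality $r_d(e)\ge r_d(d)$ reads $\sigma(d,e)\ge\sigma(d,d)$ when $(c(d),c(e))=(1,0)$, and $\sigma(d,e)>\sigma(d,d)$ when $(c(d),c(e))=(0,1)$. The two conditions therefore say just that $r_d(e)\ge r_d(d)$ implies $c(e)=c(d)$.

**Theorem 4.1 Consistency of $CB1(\sigma)$** [GB95a, Thm 4.3]. *Let $C\subseteq B_N$ and let $\sigma$ be any similarity measure. Then $CB1(\sigma)$ is consistent for $C$ if and only if $\sigma$ is predictive of $C$.*

**Proof:** For every $c\in C$ and $d\in D_N$,

$$\{h_{\langle CB,\sigma\rangle}(d): (d,c(d))\in CB\subseteq c\}=\{c(e): r_d(e)\ge r_d(d)\}. \tag{3}$$

This follows from the rank rule: a highest-ranked member of a case-base containing $d$ ranks at least as high as $d$, and any $e$ ranking that high is highest-ranked when only $d$ and $e$ are stored. Consistency says that the left side of (3) is always $\{c(d)\}$. Predictivity says the same of the right side. □

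### 4.2 Inductive Bias in $CB1(\sigma_H)$

Restricting the targets to $k$ literals excludes no monomial from the hypothesis space.

**Proposition 4.2 Every Monomial is a Hypothesis** [GB95a, Prop. 4.17]. *For all $1\le k\le N$,*

$$M_N\subseteq H^{CB1(\sigma_H)}_{M_{N,k}}.$$

**Proof:** Given $f\in M_N$, choose $p$ with $f(p)=1$. Choose $j\in K_f$, or any bit $j$ if $K_f$ is empty. Put

$$CB=\{(p,1)\}\cup\{(p^{\{i,j\}},0): i\in K_f\},$$

where $i=j$ contributes the single flip $p^{\{j\}}$. A set of size one or two vetoes exactly the sets that it meets. By the veto rule, $p^X$ is rejected exactly when $X$ meets $K_f$, so $h_{\langle CB,\sigma_H\rangle}=f$ by (1).

Every negative exemplar differs from $p$ at bit $j$. Hence $CB\subseteq t$ for any $k$-literal monomial $t$ which is true at $p$ and mentions $j$. □

The induction in [GB95a] has a gap at its equation (61), which assumes that the monomial being represented contains the target's literal. For the empty monomial this fails: from $\{(1,1)\}$ the step builds $\{(11,1),(00,0)\}$, which represents $u_1u_2$ instead of the intended $u_2$. The construction above shows that the statement is nevertheless correct.

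## 5 Learning with a Variable Similarity Measure

**Definition 5.1 The Learner $CB2$.** *On a target $t\in M_N$, $CB2$ runs $CB1(\sigma_t)$. Its possible hypotheses form the set $H_t=\{h_{\langle CB,\sigma_t\rangle}:CB\subseteq t\}$, and $H_C^{CB2}=\bigcup_{t\in C}H_t$.*

Throughout this section, fix $t\in M_N$ and a description $p$ with $t(p)=1$.

### 5.1 Representation using $\sigma_t$

For a family $\mathcal A$ of subsets of $[N]$, define $f_{\mathcal A}\in B_N$ by

$$f_{\mathcal A}(p^X)=1\iff\text{no member of }\mathcal A\text{ vetoes }X.$$

This function depends only on $\mathcal A$ and $p$.

**Proposition 5.1 The Space $H_t$.** *$H_t$ consists of the zero function and the functions $f_{\mathcal A}$, where $\mathcal A$ is any family of non-empty subsets of $K_t$.*

**Proof:** A case-base without positive exemplars represents zero. By (1), the veto rule applies to every other $CB\subseteq t$, and its negative exemplars $p^B$ give a family of non-empty sets $B\cap K_t$. Conversely, $\{(p,1)\}\cup\{(p^A,0):A\in\mathcal A\}$ is contained in $t$ and represents $f_{\mathcal A}$. □

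**Proposition 5.2 Representations of the Target** [GB95a, Prop. 5.1]. *Let $|K_t|=k\ge1$. A case-base $CB\subseteq t$ represents $t$ under $\sigma_t$ if and only if it has a positive exemplar and, for each $j\in K_t$, a negative exemplar $n$ with $\sigma_t(p^{\{j\}},n)\ge(k-1)/k$.*

**Proof:** A positive exemplar is necessary, so suppose there is one. No non-empty subset of $K_t$ vetoes a set disjoint from $K_t$, so all positive instances of $t$ are accepted. A veto of $X$ is also a veto of every superset of $X$. Hence all negative instances are rejected exactly when each $p^{\{j\}}$ with $j\in K_t$ is rejected. Such a description has similarity $(k-1)/k$ to every positive exemplar, which gives the condition. □

**Definition 5.2 Canonical Case-Base** [GB95a, Defn 5.4]. *For $f\in H_t$, the case-base $CB_{(f,t)}\subseteq t$ contains every positive instance of $t$ if $f\ne0$, and none if $f=0$. It contains a negative instance $n$ of $t$ exactly when $\sigma_t(d,n)<\sigma_t(d,p)$ for all $d$ with $f(d)=1$.*

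**Proposition 5.3 Maximality** [GB95a, Prop. 5.5]. *If $CB\subseteq t$ represents $f$ under $\sigma_t$, then $CB\subseteq CB_{(f,t)}$, and $CB_{(f,t)}$ also represents $f$.*

**Proof:** If $f=0$, then $CB$ has no positive exemplar, since otherwise it would accept $p$. Also $CB_{(f,t)}$ consists of all the negative instances of $t$, so both claims hold.

Otherwise the veto rule applies to both case-bases. By definition, $CB_{(f,t)}$ stores exactly those negative instances whose vetoes reject nothing that $f$ accepts. It therefore contains $CB$, and so rejects everything that $f$ rejects. By the same definition it rejects nothing else. □

A *prime implicant* of $f$ is a monomial which implies $f$, and ceases to do so if any literal is removed. Every term of an irreducible disjunctive form is a prime implicant. A function is *unate* if it has a disjunctive form in which no variable occurs with both signs.

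**Proposition 5.4 Shape of Representable Functions** [GB95a, Props 5.12, 5.15]. *Every prime implicant of $f\in H_t$ uses only literals of $t$, and any two distinct prime implicants share a literal. Thus $f$ is unate with the signs of $t$, and its irreducible disjunctive form has no two disjoint terms.*

**Proof:** Constant functions are trivial, so let $f=f_{\mathcal A}$ with $\mathcal A\ne\emptyset$. Identify each bit of $K_t$ with its literal in $t$. Then $f(d)=1$ exactly when $d$ satisfies more than half the literals of every $A\in\mathcal A$.

Let $U$ be a prime implicant and $Y$ the set of literals it shares with $t$. Some description satisfies $U$ and violates every literal of $t$ outside $Y$. It is accepted, so $Y$ contains more than half of every $A\in\mathcal A$. Hence $Y$ already implies $f$, and $U=Y$. Finally, two sets which each contain more than half of the same $A$ must intersect. □

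### 5.2 Consistency of $CB2$

**Corollary 5.5** [GB95a, Prop. 5.16]. *$CB2$ is consistent for $M_N$.*

**Proof:** If $\sigma_t(d,e)\ge\sigma_t(d,d)=1$, then $d$ and $e$ agree on $K_t$, so $t(d)=t(e)$. Apply Theorem 4.1 with $C=\{t\}$. □

### 5.3 Sample Complexity of $CB2$

**Proposition 5.6 Nested Hypothesis Spaces** [GB95a, Prop. 5.20]. *If $1\le k\le k'\le N$, then $H^{CB2}_{M_{N,k}}\subseteq H^{CB2}_{M_{N,k'}}$.*

**Proof:** Extend $t\in M_{N,k}$ to $t'\in M_{N,k'}$ by adding literals true at $p$. Every subset of $K_t$ is a subset of $K_{t'}$, so $H_t\subseteq H_{t'}$ by Proposition 5.1. □

The two upper bounds of [GB95a] now follow from one use of the counting argument of Blumer *et al* [BEHW87]. The first is obtained as in [GB95a]. The second no longer needs a covering net.

**Proposition 5.7 Upper Bounds** [GB95a, Cors 5.23, 5.26]. *For any $t\in M_{N,k}$, the sample complexity of $CB2$ on $M_{N,k}$ is at most*

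$$\frac1\epsilon\ln\frac{|H_t|-1}{\delta}\ \le\ \frac{2^k}{\epsilon}\ln\frac{2^k}{\delta}.$$

**Proof:** By Proposition 5.1, $|H_t|$ depends only on $k$, and $t\in H_t$ (take $\mathcal A$ to be the singletons of $K_t$). So at most $|H_t|-1$ hypotheses have error $\ge\epsilon$. Each agrees with $m\ge1$ random examples with probability at most $(1-\epsilon)^m<e^{-\epsilon m}$. Since $CB2$ is consistent, it fails with probability less than $(|H_t|-1)e^{-\epsilon m}$, which gives the first bound. Counting families gives $|H_t|-1\le2^{2^k-1}$, and the second follows. □

### 5.4 A Lower Bound for Both Learners

Griffiths and Bridge regard the large hypothesis spaces as evidence that these learners are inefficient, while noting that this inference is an assumption. The veto rule proves the inefficiency directly. Nothing above depends on this subsection.

The proof combines a greedy code in the manner of Gilbert [Gil52] with the type of distribution used by Ehrenfeucht *et al* [EHKV89]. The effect of irrelevant bits on nearest neighbour learning was studied in the average case by Langley and Iba [LI93].

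**Proposition 5.8 Exponential Lower Bound.** *Let $1\le k\le N$, $\epsilon\le1/3$ and $\delta\le1/2$. The sample complexity on $M_{N,k}$ exceeds $2^{w-5}/\epsilon$, where $w=\lfloor(N-1)/16\rfloor$ for $CB1(\sigma_H)$ and $w=\lfloor(k-1)/16\rfloor$ for $CB2$.*

**Proof:** Take $t\in M_{N,k}$, and let $K$ be $[N]$ or $K_t$ respectively. Choose $j\in K_t$ and $w$ disjoint blocks of 16 bits in $K\setminus\{j\}$. A *candidate* is a set consisting of $j$ and one bit from each block, so there are $2^{4w}$ candidates.

One candidate vetoes another exactly when they differ in at most $(w+1)/2$ blocks. This relation is symmetric. By choosing first the differing blocks and then their bits, we see that each candidate vetoes at most $2^w16^{(w+1)/2}=2^{3w+2}$ candidates, itself included. Greedy selection therefore gives $s\ge2^{w-2}$ candidates, none of which vetoes another.

Give $p$ probability $1-2\epsilon$, and give $p^A$ probability $2\epsilon/s$ for each selected $A$. Each $p^A$ is negative because $j\in A$. If the sample omits $p$, the error is $1-2\epsilon\ge\epsilon$. If it contains $p$, the veto rule shows that every unseen $p^A$ is misclassified.

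Error below $\epsilon$ thus requires more than $s/2$ negative draws. For a sample of size $m\le2^{w-5}/\epsilon$, Markov's inequality bounds the probability of this by $4\epsilon m/s\le1/2$. □

## 6 Conclusions

The table compares the proofs given here with the originals.

| Result in [GB95a] | Original argument | Argument here |
|---|---|---|
| Thm 4.3 | Two directions, each split by label | Identity (3) |
| Prop. 4.17 | Four auxiliary propositions and an induction on $N$ | One explicit case-base |
| Prop. 5.1 | Triangle inequality and contradiction | Vetoes pass to supersets |
| Prop. 5.5 | Uniqueness of a maximal extension, then its identification | Keep every harmless veto |
| Props 5.12, 5.15 | A chain of results on shortest paths, unateness and opposite points | Two strict majorities intersect |
| Prop. 5.20 | A translation of case-bases and an equivalence lemma | $K_t\subseteq K_{t'}$ |
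| Cors 5.23, 5.26 | Two notions of covering net | One union bound |

Ranking the exemplars deals with ties once, after which consistency and predictivity describe the same set of labels. Measuring descriptions from a positive exemplar turns a case-base into a family of sets, and the results on monomials become elementary facts about containing half of a set. The same description shows that $CB1(\sigma_H)$ can need exponentially many examples in $N$ to learn even a single literal.
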